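# A short proof of the approximation guarantee for metric multi-site component placement

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $k$-Component Multi-Site Placement Problem, every site stores one of $k$ components and pays its distances to the nearest copies of the others. Leblet, Li, Simon and Yuan stated that, for metric distances and $k\ge3$, their two-phase algorithm costs at most $\frac32k-\frac52$ times the fractional optimum. We give a short proof of this theorem, for the same algorithm and with the same ratio. It uses the triangle inequality and one summation. It also covers a case that the original argument omits, in which the ratio can fail at an individual site.

*Keywords:* distributed services, component placement, approximation algorithm, linear programming relaxation

## 1. Introduction

A service that is too large for one site can be cut into $k$ components and spread over a network. Each site then keeps one component and fetches the rest from elsewhere. The *$k$-Component Multi-Site Placement Problem* ($k$-CMSP) of Leblet, Li, Simon and Yuan [1] asks for an allocation that minimizes the total distance of these requests.

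The main guarantee of [1], its Theorem 4, concerns metric distances and $k\ge3$. It says that a certain two-phase algorithm is within a factor
$$\rho=\tfrac32k-\tfrac52$$
of the linear programming optimum. The published proof goes through a lemma on 3-domatic partitions of nearest-neighbor graphs, and then bounds the cost of each site by one of two chains of inequalities between sums.

We prove the same statement, as Theorem 3 below, without the lemma or the chains. The key observation is that the fractional cost of a site bounds the diameter of its neighborhood. This settles the sites allocated in the second phase at once. The sites allocated in the first phase are then treated together, by combining two bounds on their total cost. Some collective step is necessary, since the site-by-site bound asserted in the proof in [1] is false for $k=3$.

Section 3 defines the problem and records its hardness in the metric case. Section 4 contains the proof and is independent of the hardness result. Section 5 is a supplement on what happens when the first phase is removed.

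## 2. Related Works

The algorithm of [1] belongs to the family of clustering methods for facility location, which process clients by increasing fractional cost and send a blocked client to an earlier cluster [2]. We keep one idea from the analysis in [1]: a rejected site is routed through the nearer of two conflicting neighbors. Our contributions to the proof are the diameter estimate that replaces the subsequent calculations, and the summation over the first phase.

Other algorithms achieve constant ratios. Ko and Rubenstein [3] used the rule of choosing the farthest component in a distributed protocol. Etesami and Başar [4] bounded by 3 the price of anarchy of the associated game. Etesami [5] showed that one greedy pass with this rule is a 3-approximation for metric distances. For the more general metric data placement problem, see [6, 7].

The result of [5] is the closest to ours, and its ratio is smaller than $\rho$ for $k\ge4$. However, it does not give the ratio 2 required at $k=3$. It also does not apply to the algorithm of [1], whose ratio can be as large as $k/2$ (Section 4). We know of no proof of the theorem of [1] other than the original argument.

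## 3. Problem Analysis

Let $V$ be a set of $n\ge k$ sites. Throughout, the distance $d$ is *metric*: it is nonnegative and symmetric, $d(i,i)=0$, and the triangle inequality holds. The analysis in [1] uses the same properties. Distinct sites may be at distance zero.

An *allocation* is a map $\varphi:V\to\{1,\dots,k\}$. The distance from a site to a component is its distance to the nearest site holding that component, and is infinite if there is none. The *cost* $C_i$ of site $i$ is the sum of its distances to the $k$ components. The total cost is $\sum_i C_i$.

### 3.1. NP-Completeness

The hardness proof in [1] uses distances that violate the triangle inequality. For completeness, we note that the metric case is hard too. The reduction is a variant of a standard one for the domatic number [8], and we claim no novelty for it.

**Theorem 1.** *For every fixed $k\ge3$, it is NP-complete to decide whether some allocation has total cost at most $R$, even if all distances between distinct sites are 1 or 2.*

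PROOF. Membership in NP is clear. We reduce from graph $k$-colorability, which is NP-complete for each fixed $k\ge3$ [9]. Given a graph without isolated vertices, extend each edge to a $k$-clique with $k-2$ new vertices of its own. Take the $n$ resulting vertices as sites, at distance 1 if adjacent and 2 otherwise, and put $R=n(k-1)$.

Every site pays at least $k-1$, with equality exactly when its closed neighborhood holds all components. The cliques cover the sites, and each clique is the closed neighborhood of a new vertex. So the cost is at most $R$ exactly when each clique holds all components. This can be arranged if and only if the given graph is $k$-colorable. □

### 3.2. Integer Programming

In the model of [1], the binary variable $x_{ic}$ indicates that $i$ holds $c$, and $y_{ij}^c$ indicates that $i$ fetches $c$ from $j\ne i$. One minimizes $\sum_{i}\sum_{j\ne i}\sum_c d(i,j)\,y_{ij}^c$ subject to
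$$\sum_c x_{ic}=1,\qquad \sum_{j\ne i}y_{ij}^c=1-x_{ic},\qquad y_{ij}^c\le x_{jc}.$$
The *fractional optimum* is the minimum obtained when the variables range over $[0,1]$.

## 4. Approximation Algorithm

Let $N[i]$ consist of $i$ and the $k-1$ other sites nearest to it, with ties broken arbitrarily. Put
$$D_i=\sum_{j\in N[i]}d(i,j).$$
For $X\subseteq V$, write $D(X)=\sum_{i\in X}D_i$ and $C(X)=\sum_{i\in X}C_i$. The following lower bound is from [1]; we include its proof.

**Lemma 2.** *The fractional optimum is at least $D(V)$.*

PROOF. Fix $i$. By the constraints, the weights $\sum_c y_{ij}^c$ for $j\ne i$ lie in $[0,1]$ and add up to $k-1$. Site $i$ therefore pays at least the sum of its $k-1$ smallest distances to other sites, which is $D_i$. □

The algorithm is as follows. Accepted and rejected sites form the sets called $V_o$ and $V_s$ in [1].

> **Algorithm 1** (Leblet, Li, Simon and Yuan [1]). All sites are initially empty.
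>
> *Phase 1.* Visit the sites in nondecreasing order of $D_i$. If two sites of $N[i]$ hold the same component, *reject* $i$. Otherwise *accept* $i$, and fill the empty sites of $N[i]$ so that $N[i]$ holds all $k$ components.
>
> *Phase 2.* Visit the sites that are still empty, in any order. Give each one a component that is currently farthest from it.

No component is ever removed, so the distance from a site to a component never increases.

**Theorem 3.** *Let $d$ be metric and $k\ge3$. However its free choices are made, Algorithm 1 returns an allocation whose total cost is at most $\rho=\frac32k-\frac52$ times the fractional optimum.*

PROOF. Let $A$ be the set of accepted sites, and let $W=\bigcup_{a\in A}N[a]$ be the set of sites filled in Phase 1.

*Accepted sites.* If $a\in A$, then $N[a]$ holds all components, so $C_a\le D_a$. For distinct $u,v\in N[a]$,
$$d(u,v)\le d(u,a)+d(a,v)\le D_a. \tag{1}$$
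Summing the first inequality over all ordered pairs gives $C(N[a])\le2(k-1)D_a$. Since $\rho\ge2$ and $\rho\ge k-1$, it follows that
$$C(W)\le\rho^2D(A). \tag{2}$$

*Rejected sites.* When $i$ is rejected, two sites of $N[i]$ are already filled. The one nearer to $i$, say $j$, has $d(i,j)\le\frac12D_i$. It lies in $N[a]$ for some $a$ accepted earlier, so $D_a\le D_i$. By (1), from then on $i$ is within $\frac12D_i$ of one component and within $\frac32D_i$ of every component. As $i$ pays for only $k-1$ components,
$$C_i\le(k-1)\tfrac32D_i=(\rho+1)D_i. \tag{3}$$
If $i\notin W$, then $i$ takes a farthest component in Phase 2. This removes the largest of its $k$ distances, so
$$C_i\le\tfrac12D_i+(k-2)\tfrac32D_i=\rho D_i. \tag{4}$$

*Summation.* Apply $C_a\le D_a$ on $A$ and (3) on $W\setminus A$, and then use (2):
$$C(W)\le(\rho+1)D(W)-\rho D(A)\le(\rho+1)D(W)-C(W)/\rho .$$
This rearranges to $C(W)\le\rho D(W)$. Adding (4) over all $i\notin W$ gives $C(V)\le\rho D(V)$, and Lemma 2 completes the proof. □

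We close the section with two examples, which are not needed for the proof.

**The bound can fail at a single site.** The argument in [1] aims to show $C_i\le\rho D_i$ for every $i$. It does not cover a site that is first rejected and then filled later in Phase 1.

Take $k=3$ and a triangle $u_1u_2u_3$ with sides of length 2. Attach a pair of co-located sites to each of $u_1,u_2,u_3$, at distances $3,3,5$ respectively, and use shortest-path distances. The first two pairs have $D_i=3$. They are accepted and may give component 1 to both $u_1$ and $u_2$. The triangle sites have $D_i=4$ and are then rejected. The last pair has $D_i=5$. It is accepted and may give component 1 to $u_3$. The result is $C_{u_3}=10>8=\rho D_{u_3}$.

**The ratio of Algorithm 1 is linear in $k$.** Take two groups $\{a_1,\dots,a_{k-1}\}$ and $\{b_1,\dots,b_{k-1}\}$ of co-located sites, at distance 1 from each other. Every $D_i$ equals 1. Break ties so that $b_t\in N[a_t]$ and the $a_t$ are visited first. Then all the $b_t$ receive the same component, and the total cost is $(k-1)+(k-1)^2=k(k-1)$. Giving components $1,\dots,k-1$ to one group and $2,\dots,k$ to the other costs $2(k-1)$. The ratio is therefore at least $k/2$.

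## 5. A One-Phase Algorithm

Running Phase 2 alone from the empty allocation gives the greedy algorithm of Etesami [5]. The argument below is that of [4, 5], which looks at the first repeated component around a site. We only sharpen its estimate, so that the ratio is at most $\rho$ for $k=3$ as well.

**Proposition 4.** *Let $d$ be metric and $k\ge3$. Phase 2 alone, in any order, gives $C_i\le\frac{3k-5}{k-1}D_i$ for every site $i$.*

PROOF. List $N[i]$ by distance from $i$, starting with $i$, and let the distances be $0=r_0\le\dots\le r_{k-1}$. If the listed sites hold distinct components, then $C_i\le D_i$. Otherwise, let $t$ be the first position whose component also occurs at an earlier position.

The two sites holding this component are within $r_{t-1}+r_t$ of each other. Whichever was filled later chose it as a farthest component, and so has every component within that distance. Hence every component is within $r_{t-1}+2r_t$ of $i$. The positions before $t$ supply $t$ distinct components, so
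$$C_i\le\sum_{p<t}r_p+(k-t)(r_{t-1}+2r_t)\le2D_i+(k-t-1)\,r_{t-1},$$
where we used $(k-t)r_t\le D_i-\sum_{p<t}r_p$. If $t=1$, the last term vanishes. If $t\ge2$, then $(k-t+1)r_{t-1}\le D_i$, so that term is at most $\frac{k-3}{k-1}D_i$. □

## 6. Summary and Conclusions

For metric distances and $k\ge3$, the guarantee $\frac32k-\frac52$ of [1] holds for the algorithm as published. Sites filled in Phase 2 satisfy it individually, and sites filled in Phase 1 satisfy it in total. The exact worst-case ratio of Algorithm 1 lies between $k/2$ and $\frac32k-\frac52$, and we have not determined it.
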